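\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\cA{{\mathcal A}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cT{{\mathcal T}}
\def\1{{\bf 1}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\Pool}{Pool}

\begin{document}

\title{Capacity of the Hopfield-Hebbian dynamics under arbitrary update orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

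The sequential Hopfield-Hebbian dynamics updates one neuron at a time. Its capacity is customarily identified with the static value $\alpha\approx0.138$, without reference to the order of the updates. We prove that the order matters. Let a network with $n$ neurons and $\alpha n$ independent binary patterns start at a stored pattern. If $\alpha\le 0.129$, then with high probability \emph{every} update order keeps the overlap with that pattern above $0.93$ forever. If $\alpha\ge0.131$, then with high probability \emph{some} order ends in a fixed point of overlap below $0.93$, and some order carries the network to within $\epsilon n$ bits of another prescribed pattern, for any fixed $\epsilon>0$. The capacity that holds for all orders therefore lies in $[0.129,0.131]$, strictly below the Amit-Gutfreund-Sompolinsky value.

We also treat correlated patterns, where each archetype is seen through $M$ examples of quality $r$. The all-order capacity is at most $\min\{0.131,\frac{\pi^2}{16}Mr^4/(1+(M-1)r^4)\}$ for every $M$ and $r$. It is of exact order $\min\{1,Mr^4\}$ once $Mr^2$ exceeds an absolute constant. The proofs are for the binary model itself, and the orders they produce depend on the patterns.

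\vspace*{0.25in} \noindent {\bf Index Terms: Hopfield-Hebbian dynamics; Associative memory capacity; Update order; Correlated patterns}.

\section{Introduction}

Hopfield's associative memory \cite{Hop82} consists of a Hebbian coupling matrix and a retrieval rule: pick a neuron, align it with its local field, and repeat. The energy never increases, whichever neurons are picked. For this reason the capacity of the dynamics is usually read off the energy landscape, and the order of the updates is left unspecified. Two different landscape criteria are in use, and they give different capacities. We ask what load the dynamics can sustain when nothing is assumed about the order.

\subsection{Prior work and contextualization}

\textbf{\underline{\emph{AGS basins:}}} Amit, Gutfreund and Sompolinsky \cite{AGS85} ask for an energy well near the stored pattern. Their replica computation gives the critical load $0.1379$, which symmetry breaking moves to about $0.1382$ \cite{SK94}. A rigorous analysis of fixed points near a pattern is in \cite{FST01}. Variational formulas for the free energy were recently proved for Gaussian patterns \cite{CCM26} and for binary ones \cite{ABCHIM26}, and the latter work stresses that the answer is sensitive to the law of the patterns.

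\textbf{\underline{\emph{NLT basins:}}} Newman, Loukianova and Talagrand ask for a sphere around the pattern on which the energy exceeds that of the pattern itself. They proved that one exists up to the loads $0.056$, $0.071$ and $0.08$, respectively \cite{New88,Lou97,Tal98}. See also \cite{KP88} for convergence at small loads. After replacing the patterns by Gaussians, Stojnic \cite{Sto24} obtained the estimates $0.12949$ and $0.12979$ on the first two lifting levels of random duality theory (RDT). An NLT barrier confines every trajectory. Its absence does not by itself make escape possible, because the dynamics may flip only those neurons that disagree with their fields.

\textbf{\underline{\emph{Archetype/example patterns:}}} For networks that store noisy examples of hidden archetypes \cite{AAKBA23}, Agliari, Mour\~ao, Fachechi and Vivo \cite{AMFV26} relate generalization to a splitting of the spectrum of the couplings. A dynamical mean-field theory for such patterns is developed in \cite{CK26}. Our starting point is \cite{Sto26}. It estimates the capacity of the sequential dynamics in this model through an AGS-type basin on the first RDT level, and it finds good agreement with simulations.

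\textbf{\underline{\emph{Update orders:}}} In spin glasses, simulations show that the order of the flips affects the final energy, and that flipping the least unstable spin works best \cite{Par03,EBKZ24}. The existence of monotone paths has been studied for landscapes with independent values \cite{HM14,BBS14}. We know of no result that locates the capacity of the Hebbian network over all orders.

\subsection{Our contributions}

Theorem \ref{thm:main} places the all-order capacity of the classical network between $0.129$ and $0.131$. To this accuracy it is the NLT value, and it is not the AGS value. Above $0.131$ the order alone can turn one memory into another. For correlated patterns we give an explicit upper bound for all $M$ and $r$, and a lower bound of the same order when $Mr^2$ is large. When $M\to\infty$ with $Mr^2$ fixed, the spectral threshold \cite[Eq.~(13)]{AMFV26} is asymptotic to $Mr^4$, whereas our upper bound is asymptotic to $\frac{\pi^2}{16}Mr^4$. A split spectrum thus does not protect an archetype against all orders.

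The proof has three parts.
\begin{itemize}
\item A steering theorem (Theorem \ref{thm:steer}) shows that the dynamics can follow a downhill curve in the solid cube. Stable neurons are made to flip by temporarily displacing a small set of almost indifferent ones, which are afterwards put back.
\item A route from one archetype to another (Proposition \ref{prop:route}) attains the first-level RDT energy of \cite{Sto26} at a reduced load. Where the classical barrier is highest, the reduction is about one percent.
\item An energy barrier (Proposition \ref{prop:barrier}) shows that the first-level bound of \cite{Sto24} is valid for binary patterns near a stored one.
\end{itemize}
The orders that we construct are adversarial. Our results do not conflict with simulations in which a random or cyclic order retrieves up to $\alpha\approx0.14$.

\section{Mathematical preliminaries}

The \emph{archetypes} $g^{(1)},\dots,g^{(m)}$ are independent and uniform on $\{\pm1\}^n$. The \emph{examples} are
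\[
g^{(b,a)}_j=\eta^{(b,a)}_jg^{(b)}_j,\qquad b\le m,\quad a\le M,\quad j\le n,
\]
where all signs $\eta_j^{(b,a)}$ are independent with mean $r\in(0,1]$. The parameters $M$, $r$ and $\alpha=\lim m/n\in(0,\infty)$ are fixed as $n\to\infty$. We write w.h.p.\ for probability tending to one.

Let $\xi_j\in\{\pm1\}^{mM}$ list all example bits of neuron $j$, and let $\Xi$ be the matrix with columns $\xi_j$. The $M$ bits that belong to archetype $b$ form the \emph{block} $\xi_{j,b}$. Blocks are independent and symmetric, with covariance
\[
\Sigma=(1-r^2)I+r^2\1\1^T,\qquad \tr\Sigma^2=M(1+(M-1)r^4).
\]
The eigenvalues of $\Sigma$ are $\sigma_1=1+(M-1)r^2$ and $\sigma_2=\dots=\sigma_M=1-r^2$. The Hebbian couplings are $J_{ij}=\la\xi_i,\xi_j\ra/n$ for $i\ne j$, with $J_{ii}=0$. For $u,v\in\mR^n$ we set
\[
B(u,v)=\frac{u^TJv}{n},\qquad E(u)=B(u,u),\qquad s_j(u)=u_j(Ju)_j .
\]
The energy is $-E$. We call $E$ the \emph{depth} and $s_j$ the \emph{stability} of neuron $j$. The overlap of $u$ and $v$ is $\la u,v\ra/n$.

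When $r=1$, the matrix $J$ is $M$ times that of the classical model. We then take $M=1$, so that $\Sigma$ is always positive definite.

\subsection{Reachable states and dynamics capacity}

An update of neuron $j$ flips it if $s_j<0$ and otherwise does nothing. A flip increases the depth. A \emph{trajectory} is a sequence of such flips, and $\Reach(x)$ is the set of configurations that trajectories from $x$ can visit. Every trajectory can be completed to an order that keeps visiting all neurons and ends in a fixed point.

The initial state is a \emph{cue} $x^0$, obtained by multiplying the bits of $g^{(1)}$ by independent signs of mean $\rho\in[0,1]$. For $\rho=1$ it is the archetype itself. The \emph{data} of neuron $j$ are its archetype bits, its example bits and $x^0_j$. They are independent across neurons.

The \emph{all-order capacity} $\alpha_{all}(M,r)$ is the supremum of the $\alpha_0\ge0$ with the following property: for each $\alpha<\alpha_0$ there is $\theta>0$ such that, w.h.p., all of $\Reach(g^{(1)})$ has overlap at least $\theta$ with $g^{(1)}$.

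\begin{theorem}\label{thm:main}
There is an absolute constant $c_*>0$ for which the following statements hold.
\begin{enumerate}
\item[(i)] Let $M$ and $r$ be arbitrary, and suppose that
\[
\alpha\ge0.131\qquad\mbox{or}\qquad \alpha>\frac{\pi^2}{16}\,\frac{Mr^4}{1+(M-1)r^4}.
\]
Then for every $\epsilon>0$, w.h.p.\ some trajectory from $g^{(1)}$ comes within Hamming distance $\epsilon n$ of $g^{(2)}$.
\item[(ii)] Let $\alpha\le0.129$. Suppose that $r=1$, or that $Mr^2\ge1/c_*$ and $\alpha\le c_*Mr^4$. Then w.h.p.\ all of $\Reach(g^{(1)})$ has overlap greater than $0.93$ with $g^{(1)}$.
\item[(iii)] Let $r=1$ and $\alpha\ge0.131$. Then w.h.p.\ $\Reach(g^{(1)})$ contains a fixed point whose overlap with $g^{(1)}$ is less than $0.93$.
\end{enumerate}
In particular, if $r=1$ or $Mr^4\ge1/c_*$, then
\[
0.129\le\alpha_{all}(M,r)\le0.131 .
\]
Whenever $Mr^2\ge1/c_*$, one has $\min\{0.129,c_*Mr^4\}\le\alpha_{all}(M,r)\le\min\{0.131,\frac{\pi^2}{16}Mr^4\}$.
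\end{theorem}

\subsection{Standard estimates}

Constants $c,C$ do not depend on $n$ and may change from line to line. The letter $Z$ denotes a standard normal. Besides the Hoeffding, Chernoff and Sudakov-Fernique inequalities, we use three known results.
\begin{enumerate}
\item[(T1)] A convex $\lambda$-Lipschitz function of independent, uniformly bounded vectors deviates from its mean by $t$ with probability at most $Ce^{-ct^2/\lambda^2}$ \cite{Tal95}.
\item[(T2)] Consider a sum of independent centered vectors in dimension at most three, each of norm at most $\tau$, whose covariance has eigenvalues in $[c,C]$. Its probabilities of boxes differ from the Gaussian ones by $O(\tau)$ \cite{Ben05}.
\item[(T3)] If $S$ is a linear combination of independent symmetric signs with variance at most one, then $\mP(S\ge t)\le3.18\,\mP(Z\ge t)$ for all $t$ \cite{BD15}. By the central limit theorem, $S$ may also contain a Gaussian summand.
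\end{enumerate}

Put $\la u,v\ra_\Sigma=\sum_{b\ge2}u_b^T\Sigma v_b$. Hoeffding's inequality, the usual net bound for matrix norms \cite{Ver12} and a union bound show that the following event $\cG$ holds w.h.p., for suitable constants $c_0,C_0>0$.
\begin{enumerate}
\item[(G1)] $\|\Xi\|\le C_0\sqrt n$, $\|J\|\le C_0$, $|J_{ij}|\le n^{-1/2}\log n$, and every row of $J$ has norm at least $c_0$.
\item[(G2)] $|\la\xi_i,\xi_j\ra_\Sigma-1_{\{i=j\}}m\tr\Sigma^2|\le\sqrt n\log n$ for all $i,j$.
\item[(G3)] Every submatrix of $\Xi$ formed by $n_1$ neurons and $n_2$ blocks has norm at most $\sqrt{n_1+n_2}\,\log n$.
\end{enumerate}
When we condition on part of the data, we may assume that this part obeys the upper bounds in (G1)--(G3), since otherwise $\cG$ fails. Chebyshev's inequality also gives, in probability,
\begin{equation}\label{eq:cue}
E(g^{(1)})\to Mr^2,\qquad B(x^0,g^{(1)})\to\rho Mr^2,\qquad E(x^0)\to\rho^2Mr^2 .
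\end{equation}

Gaussian replacement is legitimate against delocalized test vectors. We use it in the following form, which is an instance of the Lindeberg method \cite{Cha06}.

\begin{lemma}\label{lem:lind}
Let $G$ consist of some of the block rows of $\Xi$, and let $\tilde G$ be a centered Gaussian matrix with the same covariance. Fix $p$. Let $\cT$ be a nonempty deterministic set of tuples $(x^i,y^i,c^i)_{i\le p}$ with $x^i\in\{\pm1\}^n$, $\|y^i\|\le1$, $\|y^i\|_\infty\le n^{-3/8}$ and $|c^i|\le n$. Set
\[
\Phi(G)=\sup_{\cT}\min_{i\le p}\left(\frac{(y^i)^TGx^i}{n}+c^i\right).
\]
If $\chi$ has bounded first three derivatives, then $\mE\chi(\Phi(G))-\mE\chi(\Phi(\tilde G))\to0$, uniformly in $\cT$.
\end{lemma}

\begin{proof}
Round $y^i$ and $c^i$ toward zero on a grid of mesh $n^{-3}$. This costs $o(1)$ and leaves at most $e^{Cn\log n}$ tuples. Replace the maximum and the minimum by their log-sum-exp versions at inverse temperature $n\log^2n$, which costs $O(1/\log n)$.

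Each affine function has derivative at most $n^{-11/8}$ in each matrix entry. So $\chi$ of the smoothed value has third derivatives bounded by $C(n\log^2n)^2n^{-33/8}$. Exchange the $O(n^2)$ independent blocks one at a time. Their first two moments agree, so the total error is $O(n^{-1/8}\log^4n)$.
\end{proof}

\section{Fitting the dynamics within the energy landscape}

A \emph{$c$-descent} is a curve $u:[0,1]\to[-1,1]^n$ such that, for all $t'<t$,
\[
\|u(t)-u(t')\|\le c^{-1}\sqrt n\,(t-t'),\qquad E(u(t))-E(u(t'))\ge c\,(t-t').
\]
This definition places no condition on the stability of individual neurons.

\begin{theorem}\label{thm:steer}
Fix $\alpha,M,r,\rho$ and $c>0$, and let $\delta>0$ be sufficiently small. Let $V=\{1,\dots,n-\lfloor\delta n\rfloor\}$, and let $\cA\subseteq\{\pm1\}^n$ be determined by the data of the neurons in $V$. Then the following holds w.h.p. If there is a $c$-descent from $x^0$ to a point of $\cA$, then some trajectory from $x^0$ comes within Hamming distance $2\delta n$ of $\cA$.
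\end{theorem}

\begin{proof}
See Appendix \ref{app:steer}.
\end{proof}

The descent may depend on all the data. The condition on $\cA$ is harmless for us. We use it for the set of configurations close to a given archetype on $V$, and for the set of configurations that are deep in the network restricted to $V$.

A first consequence is that the \emph{best} order has infinite capacity and needs no cue.

\begin{corollary}
For all $\alpha,M,r$, all $\rho\in[0,1]$ and all $\epsilon>0$, w.h.p.\ some trajectory from $x^0$ comes within Hamming distance $\epsilon n$ of $g^{(1)}$.
\end{corollary}

\begin{proof}
The case $\rho=1$ is trivial. For $0<\rho<1$, the segment from $x^0$ to $g^{(1)}$ is a descent by (\ref{eq:cue}).

For $\rho=0$, let $v=\sign(Jx^0)$. Khintchine's inequality, (G1) and (T1) give $B(x^0,v)=\|Jx^0\|_1/n\ge c_0/2$ w.h.p. For $\tau\in(0,1)$ the curve
\[
u(t)=(1-t)x^0+tg^{(1)}+\tau t(1-t)(v-x^0)
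\]
lies in the cube and satisfies $\frac12\frac{d}{dt}E(u(t))\ge\tau c_0/2+t(Mr^2-C\tau)-o(1)$. It is a descent when $\tau$ is small. Apply Theorem \ref{thm:steer}.
\end{proof}

\subsection{Routes between archetypes -- first level at a reduced load}

For $\nu\ge0$ define
\[
\mu(\nu)=\erf(\nu/\sqrt2),\qquad f(\nu)=\sqrt{2/\pi}\,e^{-\nu^2/2},\qquad
\Lambda_\alpha(f)=\min_{\lambda>\sigma_1}\Big(\lambda f^2+\alpha\sum_{a=1}^M\frac{\sigma_a^2}{\lambda-\sigma_a}\Big).
\]
Up to sign and the additive constant $\alpha M$, the expression $Mr^2\mu^2+\Lambda_\alpha(f)$ is the first-level estimate of \cite{Sto26} for the best energy at overlap $\mu$.

Call a Lipschitz function $F:\mR\to\mR$ \emph{admissible} if $\mE F(Z)>0$ and $\mE F'(Z)^2<\mE F(Z)^2$. Set
\begin{equation}\label{eq:kappa}
\kappa(\nu)=\sup_{F\ \mathrm{admissible}}\frac{\mE[\sign(Z+\nu)F(Z)]}{(\mE F(Z)^2)^{1/2}},\qquad
\cE(\nu)=Mr^2\mu(\nu)^2+\Lambda_{\kappa(\nu)^2\alpha}(f(\nu)).
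\end{equation}
Both functions are continuous, because $\nu\mapsto\sign(Z+\nu)$ is continuous in $L^2$.

We record some elementary bounds. The choice $F(z)=\mu+fz$ gives $\kappa^2\ge\mu^2+f^2$, at $\nu=0$ by continuity. The function $\mu^2+f^2$ increases from $2/\pi$ to $1$, since its derivative is $2f(\mu-\nu f)\ge0$. A square contains its inscribed disc, so $\mu^2\ge1-e^{-\nu^2/2}$. Hence
\begin{equation}\label{eq:elem}
\kappa^2\ge\frac2\pi,\qquad f\ge\sqrt{\frac2\pi}\,(1-\mu^2).
\end{equation}
In the definition of $\Lambda$ we may either keep only the term $a=1$ or replace each $\lambda-\sigma_a$ by $\lambda$. This gives
\begin{equation}\label{eq:lam}
\Lambda_\alpha(f)\ge Mr^2(f^2+2\sqrt\alpha f),\qquad \Lambda_\alpha(f)\ge2f\sqrt{\alpha\tr\Sigma^2}.
\end{equation}

\begin{proposition}\label{prop:route}
For all $\nu_0,\epsilon>0$ there are numbers $-\nu_0=\theta_1\le\dots\le\theta_T=\nu_0$, one of which is zero, with the following property. W.h.p.\ there exist $z^1,\dots,z^T\in\{\pm1\}^n$ such that:
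\begin{enumerate}
\item[(a)] consecutive configurations differ in at most $\epsilon n$ places;
\item[(b)] the overlaps of $z^1$ with $g^{(1)}$ and of $z^T$ with $g^{(2)}$ are at least $\mu(\nu_0)-\epsilon$;
\item[(c)] $E(z^t)\ge\cE(|\theta_t|)-\epsilon$ for every $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:route}.
\end{proof}

Together with Theorem \ref{thm:steer}, this yields a criterion that covers noisy cues as well.

\begin{theorem}\label{thm:crit}
Let $\rho\in(0,1]$, and suppose that $\cE(\nu)>\rho^2Mr^2$ for all $\nu\ge0$. Then for every $\epsilon>0$, w.h.p.\ the set $\Reach(x^0)$ contains a configuration within Hamming distance $\epsilon n$ of $g^{(2)}$. It also contains a configuration of depth at least $\cE(0)-\epsilon$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:route} with $\nu_0$ large and then with an accuracy $\epsilon'$ that is small. Consider the polygon $x^0,z^1,\dots,z^T$. On its first edge,
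\begin{equation}\label{eq:edge}
E((1-t)x^0+tz^1)-E(x^0)=t\big[E(z^1)-E(x^0)-(1-t)E(z^1-x^0)\big].
\end{equation}
We claim that the bracket is at least a positive constant.

If $\rho=1$, then (\ref{eq:elem}), (\ref{eq:lam}) and (G1) bound it below by $cf(\nu_0)-C(1-\mu(\nu_0)+\epsilon')-o(1)$. This is positive because $1-\mu(\nu)=o(f(\nu))$ as $\nu\to\infty$. If $\rho<1$ and $z^1$ is replaced by $g^{(1)}$, the bracket is at least $2\rho(1-\rho)Mr^2-o(1)$ by (\ref{eq:cue}). Undoing the replacement costs $O(\sqrt{1-\mu(\nu_0)+\epsilon'})$. This proves the claim.

On the other edges the depth is at least $\min_{[0,\nu_0]}\cE-C\sqrt{\epsilon'}$, which exceeds $E(x^0)$ by a constant. So the polygon has a $C\sqrt n$-Lipschitz parametrization $u:[0,1]\to[-1,1]^n$ with $E(u(t))\ge E(x^0)+ct$.

The depth need not be monotone along $u$. We correct this by shrinking toward the center of the cube:
\[
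\lambda(t)=\left(\frac{E(x^0)+ct/2}{E(u(t))}\right)^{1/2}.
\]
Since $E(x^0)$ is bounded away from zero, $\lambda$ is Lipschitz. Also $\lambda\le1$ and $\lambda(0)=1$, while $\lambda(1)$ is bounded away from both $0$ and $1$. Along $\lambda(t)u(t)$ the depth grows at rate $c/2$. Append the radial segment from $\lambda(1)z^T$ to $z^T$. The result is a $c'$-descent from $x^0$ to $z^T$, with $c'$ independent of $n$.

Now apply Theorem \ref{thm:steer}, with $\cA$ the set of configurations that differ from $g^{(2)}$ in at most $\epsilon n/2$ places of $V$. This gives the first assertion.

For the second, stop the polygon at an index with $\theta_t=0$. Let $\cA$ be the set of configurations whose depth in the network restricted to $V$ is at least $\cE(0)-\epsilon/2$. Deleting or changing $O(\delta n)$ neurons alters the depth by only $O(\sqrt\delta)$.
\end{proof}

\subsection{Numerical evaluations}

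Put $\psi(\nu)=(1-\mu^2-f^2)/(2f)$. The maximum of $\psi^2$ is the first-level NLT estimate of \cite{Sto24}. The next lemma needs only tabulated values of the normal distribution.

\begin{lemma}\label{lem:num}
One has $\psi(\nu)^2<0.131\,\kappa(\nu)^2$ for all $\nu\ge0$, and $\psi\ge0.3597$ on $[1.8,1.84]$.
\end{lemma}

\begin{proof}
\emph{Shape of $\psi$.} Let $\chi=\mu/\nu-f$ and $Q=2f(\psi-\chi)$. Direct differentiation gives
\[
\psi'=\nu(\psi-\chi),\qquad Q'=-2f\chi',\qquad(\nu^2\chi')'=f\nu^2(2-\nu^2).
\]
The function $\nu^2\chi'$ vanishes at $0$ and tends to $-1$, so $\chi'$ changes sign once, from plus to minus. Since $Q(0)>0=Q(\infty)$, the function $Q$ changes sign once, and it decreases while it is positive. Thus $\psi$ is unimodal. To five decimals,
\[
\psi(1.8)=0.35980,\quad\chi(1.8)=0.35773,\qquad\psi(1.84)=0.35983,\quad\chi(1.84)=0.36092 .
\]
This proves the second assertion and places the peak in $(1.8,1.84)$. Between $1.8$ and the peak,
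\[
\psi'\le1.84\cdot0.0021\cdot f(1.8)/f(1.84)<0.0042 .
\]
Hence $\psi<0.36$ everywhere.

\emph{Lower bounds on $\kappa$.} For $\nu>0$ and $p\ge1$, take $F(z)=\sign(z+\nu)(1-e^{-p|z+\nu|})$ and put
\[
I(p)=\mE e^{-p|Z+\nu|}=f\int_0^\infty e^{-pt-t^2/2}\cosh(\nu t)\,dt .
\]
Then $F$ is admissible provided that
\begin{equation}\label{eq:adm}
(p^2-1)I(2p)+2I(p)<1 .
\end{equation}
In that case $\kappa^2\ge1-\mE(\sign(Z+\nu)-F(Z))^2=1-I(2p)$.

For $\nu\le1$ we have $I(p)\le f/p$. With $p=\sqrt3$, condition (\ref{eq:adm}) follows from $\sqrt3f<1$, which is true for $\nu\ge0.81$.

For $\nu\ge1$ we use $I(p)\le fp/(p^2-\nu^2)$ and $\nu^2f^2<0.235$. The choice $p=1.2/f$ gives $I(p)\le0.996f^2$ and $I(2p)\le0.435f^2$. Then (\ref{eq:adm}) follows from $0.6264+1.557f^2<1$, which is true for $\nu\ge1$. The choice $p=1.8/f$ gives $I(p)\le0.6f^2$ and $I(2p)\le0.283f^2$. Then (\ref{eq:adm}) follows from $0.917(1+f^2)<1$, which is true for $\nu\ge1.4$.

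In the table, $f$ is bounded at the left endpoint and $\psi$ at the right endpoint, except in the last row, where we use $\psi<0.36$.
\[
\begin{array}{c|c|c|c|c|c}
\nu&f^2\le&\mbox{bound on }\kappa^2&\kappa^2\ge&\psi\le&\psi^2/\kappa^2\le\\\hline
{[0,0.81]}&&2/\pi&0.6366&0.2879&0.13030\\
{[0.81,1]}&0.33033&1-f/(2\sqrt3)&0.8340&0.3097&0.11510\\
{[1,1.2]}&0.23420&1-0.435f^2&0.8980&0.3303&0.12150\\
{[1.2,1.4]}&0.15084&1-0.435f^2&0.9340&0.3461&0.12830\\
{[1.4,1.6]}&0.08968&1-0.283f^2&0.9746&0.3561&0.13020\\
{[1.6,1.7]}&0.04922&1-0.283f^2&0.9860&0.3587&0.13050\\
{[1.7,\infty)}&0.03539&1-0.283f^2&0.9899&0.3600&0.13093
\end{array}
\]
Every entry of the last column is below $0.131$.
\end{proof}

\subsection{Special case $r=1$ -- uncorrelated patterns}

The Gaussian comparison behind the first RDT level \cite{Sto24} does not apply directly to binary patterns. A configuration may have a macroscopic overlap with a few other patterns, and Lemma \ref{lem:lind} does not cover that situation. The next proposition controls it.

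\begin{proposition}\label{prop:barrier}
Let $r=M=1$. Put $\Gamma=\sqrt\alpha$ if $\sqrt\alpha\ge0.2$, and $\Gamma=\min\{0.2,\sqrt\alpha+0.063\}$ otherwise. For every $\epsilon>0$, w.h.p.\ every $x\in\{\pm1\}^n$ whose overlap with $g^{(1)}$ is $\mu(\nu)$ for some $\nu\ge1.8$ satisfies
\[
E(x)\le\mu(\nu)^2+(f(\nu)+\Gamma)^2-\alpha+\epsilon .
\]
\end{proposition}

\begin{proof}
By symmetry take $g^{(1)}=\1$, and let $G$ hold the other patterns. Then $E(x)=\mu^2+\|Gx\|^2/n^2-m/n$. So we must bound $y^TGx/n$ by $f+\Gamma+o(1)$ over unit vectors $y$.

\emph{Reduction to one dimension.} Let $H$ index the $\lceil n^{3/4}\rceil$ largest coordinates of $y$ in absolute value. The remaining ones are at most $n^{-3/8}$. Fix the overlap, the set $H$ and the vector $v=y_H$, and put $\varsigma=(1-\|v\|^2)^{1/2}$. Let $\Phi$ be the maximum of $(v^TG_Hx+y'^TG_{H^c}x)/n$ over $x$ of the given overlap and over $y'$ with $\|y'\|\le\varsigma$ and $\|y'\|_\infty\le n^{-3/8}$.

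By (T1), $\Phi$ exceeds its mean by $\epsilon$ with probability at most $Ce^{-c\epsilon^2n}$. There are only $e^{o(n)}$ choices of the overlap, of $H$, and of $v$ in a net of small fixed mesh. It therefore suffices to bound $\mE\Phi$.

Given $G_H$, Lemma \ref{lem:lind} lets us make $G_{H^c}$ Gaussian. We then drop the constraint on $\|y'\|_\infty$. By Sudakov-Fernique, we may replace $y'^TG_{H^c}x$ by $\varsigma h^Tx+\sqrt n\,h'^Ty'$, where $h$ and $h'$ are independent standard Gaussian vectors. Adding $\nu(\sum_jx_j-\mu n)=0$ and maximizing freely over $x$ gives
\begin{equation}\label{eq:phi}
\mE\Phi\le\varsigma\sqrt\alpha+\mE|S+\nu|-\nu\mu+o(1),\qquad S=\sum_{b\in H}v_b\varepsilon_b+\varsigma Z,
\end{equation}
where the $\varepsilon_b$ are independent symmetric signs.

\emph{The excess over the Gaussian value.} We have $\mE|Z+\nu|-\nu\mu=f$. Let $D=\mE|S+\nu|-\mE|Z+\nu|$. Since $\mE|S+\nu|=\nu+2\mE(S-\nu)_+$, the bound (T3) gives
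\[
D\le4.36\,\mE(Z-1.8)_+<0.063 .
\]

For a second bound, recall that $\mE\phi(\varepsilon_b)\le\mE\phi(Z)$ whenever $\phi''''\ge0$ \cite{Eat70}. Indeed, $\phi$ dominates its cubic Hermite interpolant at $\pm1$, and the first three moments agree. The function $t\mapsto\mE|t+\varsigma Z|$ has fourth derivative at least $-\sqrt{2/\pi}\,\varsigma^{-3}$. Add the corresponding multiple of $t^4/24$ and replace the signs by Gaussians one at a time. This yields
\[
D\le\frac{\sqrt{2/\pi}}{12\varsigma^3}\sum_{b\in H}v_b^4\le0.0665\,\frac{(1-\varsigma^2)^2}{\varsigma^3}.
\]
For $\varsigma\ge0.68$ the right side is at most $0.2(1-\varsigma)$. For $\varsigma\le0.68$ we have $0.063<0.2(1-\varsigma)$. Thus $D\le\min\{0.063,\,0.2(1-\varsigma)\}$ in all cases. Consequently $\varsigma\sqrt\alpha+D\le\Gamma$, and (\ref{eq:phi}) finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

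\noindent\underline{\textbf{\emph{(i) Passing to another archetype:}}} If $\alpha\ge0.131$, then (\ref{eq:lam}) and Lemma \ref{lem:num} give
\[
\cE\ge Mr^2\big(1+2f(\kappa\sqrt\alpha-\psi)\big)>Mr^2 .
\]
Under the other hypothesis, $\frac4\pi\sqrt{\alpha\tr\Sigma^2}>Mr^2$. Then (\ref{eq:elem}) and (\ref{eq:lam}) give
\[
\cE\ge Mr^2\mu^2+\frac4\pi(1-\mu^2)\sqrt{\alpha\tr\Sigma^2}>Mr^2 .
\]
In both cases Theorem \ref{thm:crit} applies with $\rho=1$.

\medskip
\noindent\underline{\textbf{\emph{(ii) Confinement:}}} First let $r=1$. A trajectory that descends to overlap $0.93$ must visit an overlap $\mu(\nu)$ with $\nu\in[1.8,1.84]$, because $\mu(1.8)<0.93$ and $\mu(1.84)>0.934$. In this range $\mu^2\le0.873$ and $0.146\le f\le0.158$.

If $0.2\le\sqrt\alpha\le\sqrt{0.129}<0.3592$, then Proposition \ref{prop:barrier} and Lemma \ref{lem:num} bound the depth there by
\[
1-2f(\psi-\sqrt\alpha)+o(1)<1-10^{-4}.
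\]
If $\sqrt\alpha<0.2$, then $(f+\Gamma)^2-\alpha<0.11$, as one checks separately for $\sqrt\alpha\le0.137$ and $\sqrt\alpha\ge0.137$. The depth is then below $0.99$. The trajectory starts at depth $1+o(1)$ and its depth only increases, so it cannot visit these overlaps.

For general $r$, let $A$ be the $m\times n$ matrix of archetypes, and let $J^\circ$ be their classical Hebbian matrix. Let $X$ have entries $g_j^{(b)}(\eta_j^{(b,a)}-r)$, and let $A'$ be obtained by summing the rows of $X$ within each block. Then
\[
\Xi^T\Xi=Mr^2A^TA+r(A^TA'+A'^TA)+X^TX .
\]
Given the archetypes, the entries of $X$ are independent, centered and bounded by $2$. For $\alpha\le1$, the standard estimates \cite{Ver12} give w.h.p., with an absolute constant $C$,
\[
\|A\|\le C\sqrt n,\qquad\|A'\|\le C\sqrt{Mn},\qquad\|X^TX-mM(1-r^2)I\|\le C(\sqrt{mMn}+n).
\]
Deleting the diagonal at most doubles a norm. Hence
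\[
\left\|\frac{J}{Mr^2}-J^\circ\right\|\le C\left(\frac1{\sqrt{Mr^2}}+\sqrt{\frac{\alpha}{Mr^4}}+\frac1{Mr^2}\right)\le C'\sqrt{c_*}.
\]
For a small absolute $c_*$, the margin $10^{-4}$ found above survives.

\medskip
\noindent\underline{\textbf{\emph{(iii) No return:}}} By Theorem \ref{thm:crit}, some trajectory reaches depth at least $\cE(0)-\epsilon\ge\frac2\pi(1+2\sqrt\alpha)-\epsilon$. By Proposition \ref{prop:barrier}, configurations of overlap at least $0.93$ have depth at most
\[
\sup_{\nu\ge1.8}\big(\mu^2+f^2+2\sqrt\alpha f\big)+\epsilon .
\]
At $\sqrt\alpha=0.36$ we have $\frac2\pi(1+2\sqrt\alpha)>1.09$, while the supremum is below $1.08$. Indeed, for $\nu\ge2$ one has $\mu^2+f^2\le1$ and $f\le0.108$. For $1.8\le\nu\le2$ one has $\mu^2+f^2\le0.923$ and $f\le0.158$. The gap grows with $\alpha$, since $f<2/\pi$. Any continuation of the trajectory to a fixed point therefore stays at overlap below $0.93$.

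The bounds on $\alpha_{all}$ follow from (i) and (ii), since $g^{(1)}$ and $g^{(2)}$ have overlap $o(1)$. \qed

\section{Conclusion}

The sequential Hopfield-Hebbian dynamics does not have a single capacity. With the best order, a stored pattern can be reached at every load. With the worst order, the classical network retains its memory up to $0.129$ and loses it from $0.131$ on. The AGS basin thus does not guarantee retrieval for all orders, while the first-level NLT estimate gives the all-order capacity to two decimals. The same window holds for correlated patterns when $Mr^4$ is large, and the capacity scales as $\min\{1,Mr^4\}$ whenever $Mr^2$ is large.

We have not determined $\alpha_{all}$ exactly. It is natural to conjecture that for $r=1$ it equals the NLT capacity, estimated in \cite{Sto24} as $0.1298$. A proof along our lines would need a route through near-optimal configurations at every overlap. The capacity of the uniformly random order is a separate question, on which our upper bounds say nothing.

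\begin{thebibliography}{99}
\bibitem{AMFV26} E. Agliari, P. D. Mour\~ao, A. Fachechi, and P. Vivo. Spectral criteria for generalization in unsupervised Hebbian nets. arXiv:2606.04651, 2026.
\bibitem{AAKBA23} F. Alemanno, M. Aquaro, I. Kanter, A. Barra, and E. Agliari. Supervised Hebbian learning. \emph{EPL}, 141:11001, 2023.
\bibitem{ABCHIM26} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306, 2026.
\bibitem{AGS85} D. Amit, H. Gutfreund, and H. Sompolinsky. Storing infinite numbers of patterns in a spin-glass model of neural networks. \emph{Phys. Rev. Lett.}, 55:1530--1533, 1985.
\bibitem{BM11} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57:764--785, 2011.
\bibitem{Ben05} V. Bentkus. A Lyapunov-type bound in $\mR^d$. \emph{Theory Probab. Appl.}, 49:311--323, 2005.
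\bibitem{BD15} V. Bentkus and D. Dzindzalieva. A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli}, 21:1231--1237, 2015.
\bibitem{BBS14} J. Berestycki, \'E. Brunet, and Z. Shi. Accessibility percolation with backsteps. arXiv:1401.6894, 2014.
\bibitem{BMN20} R. Berthier, A. Montanari, and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference}, 9:33--79, 2020.
\bibitem{Bol14} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.
\bibitem{CK26} A. Callegaris and Y. Kabashima. Dynamical mean-field theory for associative memory with block-correlated patterns. arXiv:2610.40060, 2026.
\bibitem{CCM26} F. Camilli, P. Contucci, and E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618, 2026.
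\bibitem{Cha06} S. Chatterjee. A generalization of the Lindeberg principle. \emph{Ann. Probab.}, 34:2061--2076, 2006.
\bibitem{Eat70} M. L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.}, 41:1223--1226, 1970.
\bibitem{EBKZ24} V. Erba, F. Behrens, F. Krzakala, and L. Zdeborov\'a. Quenches in the Sherrington-Kirkpatrick model. arXiv:2405.04267, 2024.
\bibitem{FST01} J. Feng, M. Shcherbina, and B. Tirozzi. On the critical capacity of the Hopfield model. \emph{Comm. Math. Phys.}, 216:139--177, 2001.
\bibitem{FP87} J. Friedman and N. Pippenger. Expanding graphs contain all small trees. \emph{Combinatorica}, 7:71--76, 1987.
\bibitem{HM14} P. Hegarty and A. Martinsson. On the existence of accessible paths in various models of fitness landscapes. arXiv:1210.4798, 2012.
\bibitem{Hop82} J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79:2554--2558, 1982.
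\bibitem{KP88} J. Koml\'os and R. Paturi. Convergence results in an associative memory model. \emph{Neural Networks}, 1:239--250, 1988.
\bibitem{Lou97} D. Loukianova. Lower bounds on the restitution error in the Hopfield model. \emph{Probab. Theory Related Fields}, 107:161--176, 1997.
\bibitem{New88} C. M. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1:223--238, 1988.
\bibitem{Par03} G. Parisi. On the statistical properties of the large time zero temperature dynamics of the SK model. \emph{Fractals}, 11:161--171, 2003.
\bibitem{SK94} H. Steffan and R. K\"uhn. Replica symmetry breaking in attractor neural network models. \emph{Z. Phys. B}, 95:249--260, 1994.
\bibitem{Sto24} M. Stojnic. Capacity of the Hebbian-Hopfield network associative memory. arXiv:2403.01907, 2024.
\bibitem{Sto26} M. Stojnic. Capacity of the Hopfield-Hebbian dynamics with correlated patterns. arXiv:2610.38437, 2026.
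\bibitem{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.
\bibitem{Tal98} M. Talagrand. Rigorous results for the Hopfield model with many patterns. \emph{Probab. Theory Related Fields}, 110:177--276, 1998.
\bibitem{Ver12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:steer}}\label{app:steer}

Let $W$ be the complement of $V$. We use the scales
\begin{gather*}
q=\lceil n^{1/1000}\rceil,\qquad k=q^{20},\qquad\vartheta=\log^{-2}n,\qquad w=\vartheta\sqrt{k/n},\\
K=q^{11}\sqrt n,\qquad K_0=q^{32},\qquad\Delta=\sqrt{K_0/n},\qquad L=q^{26}.
\end{gather*}
Write $x^S$ for $x$ with the neurons in $S$ flipped, and put $\zeta_j=x_j\xi_j$ and $\hat J_{ij}=x_ix_jJ_{ij}$. Then
\begin{equation}\label{eq:flip}
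s_l(x^S)=s_l(x)-2\sum_{i\in S}\hat J_{li},\qquad l\notin S .
\end{equation}
Below, $x$ always agrees with $x^0$ on $W$. So the $\zeta_l$ with $l\in W$ are independent of each other and of the data of $V$. Each has independent blocks, and its blocks $b\ge2$ are symmetric with covariance $\Sigma$. Block $1$ may be biased, and we always bound its contribution deterministically.

The central fact is that a batch of neurons can be flipped as soon as it is unstable \emph{on average}.

\begin{proposition}\label{prop:move}
Fix $\delta,c_1>0$. Let $x$ agree with $x^0$ on $W$, and let $x_V$ and a set $A\subseteq V$ of size $k$ be determined by the data of $V$. On $\cG$, outside an event of probability $O(n^{-2})$, the conditions
\begin{equation}\label{eq:move}
\frac1k\sum_{j\in A}s_j(x)\le-c_1,\qquad\sum_{j\in A}s_j(x)^2\le k\log^2n
\end{equation}
imply that $x^A\in\Reach(x)$.
\end{proposition}

\subsection{From a descent to a list of moves}

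We first deduce Theorem \ref{thm:steer} from Proposition \ref{prop:move}. We work on $\cG$.

\medskip
\noindent\underline{\textbf{\emph{(i) A chain that ignores $W$:}}} Call a pair $(x,z)$ \emph{$c'$-steep} if $B(x,z)-E(x)\ge c'$ and $E(z)-B(x,z)\ge c'$. These two differences equal $\frac12[E(z)-E(x)\mp E(z-x)]$.

Let $u$ be a $c$-descent from $x^0$ to $\cA$, and put $p=\lceil2C_0/c^3\rceil$. Then consecutive points $u(i/p)$ form $c/(4p)$-steep pairs. Round all their coordinates to $\pm1$, independently and without bias. Since $J$ has zero diagonal, the values of $B$ keep their means, and their variances are $O(1/n)$. Hence there is a chain of vertices $z^0=x^0,z^1,\dots,z^p\in\cA$ whose consecutive pairs are $4c_2$-steep, where $c_2=c/(20p)$.

Let $B^V$ and $s^V$ refer to the network with $W$ deleted and the normalization unchanged. On vertices, $|B-B^V|\le2C_0\sqrt\delta$. Changing $\delta n$ bits of one argument changes $B^V$ by at most the same amount. Take $\delta$ so small that $C_0\sqrt\delta$ and $M\delta$ are both at most $c_2/20$. Then the restriction of the chain to $V$ is $2c_2$-steep for $B^V$.

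The existence of such a restricted chain, starting at $x^0_V$ and ending in the projection of $\cA$, depends only on the data of $V$. We select the first one in a fixed enumeration.

\medskip
\noindent\underline{\textbf{\emph{(ii) Cutting an edge into batches:}}} Suppose that the current $x$ differs from $z^i$ in at most $\delta n$ places of $V$, and put $z=z^{i+1}$. Then $(x,z)$ is $c_2$-steep for $B^V$. Let $D\subseteq V$ be the set where $x$ and $z$ differ, and let $d=|D|$. The averages of $s_j^V(x)$ and $s_j^V(z)$ over $D$ are
\[
\bar s_x=\frac n{2d}\big(B^V(x,x)-B^V(x,z)\big)\le-\frac{c_2}2,\qquad
\bar s_z=\frac n{2d}\big(B^V(z,z)-B^V(x,z)\big)\ge\frac{c_2}2 .
\]
While $d>\delta n$, the mean squares of both families over $D$ are at most $C_0^2/\delta$. Apply the Chebyshev and Markov inequalities to a random $k$-subset of $D$. They give a set $A\subseteq D$ on which both averages are within $C/\sqrt k$ of $\bar s_x$ and $\bar s_z$, and on which $\sum_{j\in A}s^V_j(x)^2\le Ck$. Replace $x$ by $x^A$, and repeat.

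For $j\in D$ one has $2\sum_{l\in D}\hat J_{jl}=s_j^V(x)+s_j^V(z)$. With $\theta=k/(d-k)$, this identity and (\ref{eq:flip}) show that the new averages are
\[
\bar s_x'=(1-\theta)\bar s_x-\theta\bar s_z+O(\theta/\sqrt k),\qquad\bar s_z'=\bar s_z+O(\theta/\sqrt k).
\]
The interactions inside $A$ contribute $O(\theta kn^{-1/2}\log n)$, which is included in the error. The values of $\theta$ sum to $O(1/\delta)$. So $\max\{\bar s_x,-\bar s_z\}$ stays below $-c_2/2+o(1)$, and every batch has average stability at most $-c_2/4$. Once $d\le\delta n$, we pass to the next edge.

\medskip
\noindent\underline{\textbf{\emph{(iii) Restoring $W$:}}} We have obtained at most $pn/k$ moves $x\to x^A$, all determined by the data of $V$. Extend each $x$ by $x^0$ on $W$. For $j\in A$,
\[
s_j(x)-s_j^V(x)=\frac1n\Big\la\zeta_j,\sum_{l\in W}\zeta_l\Big\ra .
\]
Block $1$ contributes at most $M\delta$. By Hoeffding's inequality and (G1), the other blocks contribute at most $\frac12\log n$ to each term and at most $\sqrt k\log n$ to the sum over $A$, except with probability $O(n^{-2})$. So (\ref{eq:move}) holds with $c_1=c_2/8$.

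By Proposition \ref{prop:move} and a union bound, w.h.p.\ all moves can be carried out. The final state differs from a point of $\cA$ in at most $\delta n+|W|\le2\delta n$ places. \qed

\subsection{Carrying out one move}

Fix a set $R\subseteq W$ of $\lfloor n/q^3\rfloor$ \emph{helpers}. Flipping $l\in R$ adds the vector $\beta_l=(-2\hat J_{lj})_{j\in A}$ to the stabilities of $A$. By (G1), $\|\beta_l\|\le2q^{10}n^{-1/2}\log n$. For a unit vector $e\in\mR^A$ orthogonal to $\1$, call $l$ \emph{$e$-useful} if
\[
w\le\la\beta_l,\1\ra\le2w,\qquad\la\beta_l,e\ra\ge n^{-1/2}.
\]
For $S\subseteq R$, let $\Pool(S,e)$ be the set of $e$-useful $l\in R\setminus S$ with $-w<s_l(x^S)<0$.

The next two lemmas hold on $\cG$, outside an event of probability $O(n^{-2})$.

\begin{lemma}\label{lem:dens}
For all unit $e\perp\1$ and all $S\subseteq R$:
\begin{enumerate}
\item[(a)] if $|S|\le K_0$, then $|\Pool(S,e)|\ge\sqrt n$;
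\item[(b)] if $|S|\le K$, then at least $\sqrt n$ helpers $l\notin S$ are $e$-useful and satisfy $|s_l(x^S)|\le\Delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:disp}
Let $T_1,\dots,T_L\subseteq R$ be any pairwise disjoint sets of size $K_0$. All but at most $3LK_0$ helpers $l$ lie outside these sets and have the following property. For every $s\in[-\Delta,\Delta]$ there is $a\le L$ with
\[
s-2\sum_{i\in T_a}\hat J_{li}\in(-w,0).
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:move}]
Let $\pi(S)$ be the projection of $(s_j(x^S))_{j\in A}$ orthogonal to $\1$. When it is nonzero, put $e(S)=-\pi(S)/\|\pi(S)\|$. We will flip distinct helpers $i_1,i_2,\dots$, and we write $S_t=\{i_1,\dots,i_t\}$. As long as $\|\pi(S_t)\|>1/q$, we choose
\begin{equation}\label{eq:choice}
i_{t+1}\in\Pool\big(S_t,\,e(S_{\max\{t-K_0,0\}})\big).
\end{equation}

\emph{The pool can be kept nonempty.} We look $K_0$ steps ahead, in the spirit of greedy tree embedding \cite{FP87}. Let $|S|\le K$ and $\pi(S)\ne0$. Call a set $T\subseteq R\setminus S$ of size $K_0$ \emph{bad for $S$} if $|\Pool(S\cup T,e(S))|<n^{1/3}$.

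For any $L$ disjoint sets of this size, Lemma \ref{lem:dens}(b), Lemma \ref{lem:disp} and (\ref{eq:flip}) give
\[
\sum_{a\le L}|\Pool(S\cup T_a,e(S))|\ge\sqrt n-3LK_0>Ln^{1/3}.
\]
So they cannot all be bad. Let $N(S)$ be the union of a maximal disjoint family of bad sets. Then $|N(S)|<LK_0$, and every bad set meets $N(S)$.

In (\ref{eq:choice}), we also avoid $N(S_{t'})$ for all $t'\ge0$ with $t-K_0<t'\le t$. This excludes fewer than $LK_0^2<n^{1/3}$ helpers. For $t\le K_0$, the pool has at least $\sqrt n$ elements by Lemma \ref{lem:dens}(a). For $K_0<t\le K$, the last $K_0$ helpers all avoided $N(S_{t-K_0})$. They therefore do not form a bad set, and the pool has at least $n^{1/3}$ elements. So the choice is possible for all $t\le K$.

\emph{The stabilities in $A$ equalize.} Over $K_0$ steps, $\pi$ moves by at most $K_0\max_l\|\beta_l\|$. Hence
\[
\|\pi(S_{t+1})\|^2\le\|\pi(S_t)\|^2-\frac{2\|\pi(S_t)\|}{\sqrt n}+O(n^{-0.9})\le\left(\|\pi(S_t)\|-\frac1{2\sqrt n}\right)^2 .
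\]
By (\ref{eq:move}), the procedure stops at a time $t_*\le3\sqrt{kn}\log n<K$. Meanwhile the average stability of $A$ has increased by at most $2wt_*/k\le6/\log n$. So every $j\in A$ now has stability at most $-c_1/2$.

Flip the neurons of $A$ one by one. Their mutual effect is at most $2kn^{-1/2}\log n=o(1)$, so each of these flips is legal.

\emph{The helpers return.} Now flip $i_{t_*},\dots,i_1$, in this order. When its turn comes, $i_t$ has stability
\[
-s_{i_t}(x^{S_{t-1}\cup A})=-s_{i_t}(x^{S_{t-1}})-\la\beta_{i_t},\1\ra<w-w=0 .
\]
These flips are legal too, and the final state is exactly $x^A$.
\end{proof}

\subsection{Proofs of the two lemmas}

\begin{proof}[Proof of Lemma \ref{lem:disp}]
Fix the sets and condition on their data. Put $v_a=(nK_0)^{-1/2}\sum_{i\in T_a}\zeta_i$. For a helper $l$ outside the sets, let
\[
X_a=\la\zeta_l,v_a\ra=\Delta^{-1}\sum_{i\in T_a}\hat J_{li}.
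\]
By disjointness and (G1), the matrix with columns $v_a$ has norm at most $C_0$. By (G2), $\la v_a,v_a\ra_\Sigma=\alpha\tr\Sigma^2+o(1)$. Each block contributes at most $M\Delta$ to $X_a$.

Let $h=w/(4\Delta)=\vartheta q^{-6}/4$. Let $I\subseteq[-2,2]$ be an open interval of length $h$, and put $\phi(t)=\mathrm{dist}(t,\mR\setminus I)$. Since $\Delta=o(h)$, (T2) gives $\mE\phi(X_a)\ge ch^2$.

The function $\phi$ is a difference of two convex $1$-Lipschitz functions. So $\sum_a\phi(X_a)$ is a difference of two convex $C_0\sqrt L$-Lipschitz functions of $\zeta_l$. By (T1), it vanishes with probability at most $Ce^{-cLh^4}\le e^{-q}$.

Thus, except with probability $n^{-2}$, the $X_a$ meet every interval of a grid of mesh $h$ in $[-2,2]$. The required property asks for some $X_a$ in $(s/(2\Delta),(s+w)/(2\Delta))$, and this interval contains a grid interval.

These events are independent across $l$. So $2LK_0$ or more helpers fail with probability at most $n^{-2LK_0}$. There are at most $n^{LK_0}$ families of sets, and a union bound completes the proof.
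\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
The stabilities of the helpers are dependent, because the helpers interact with each other. We expose the blocks in groups of decreasing size. At each stage the new part of this interaction is below the accuracy sought.

\medskip
\noindent\underline{\textbf{\emph{(i) Setup:}}} Let $(\ell,s_*,K_*)$ be $(w/2,-w/2,\sqrt n)$ in case (a) and $(\Delta,0,K)$ in case (b). In both cases $nl_*\ge q^5K_*$ for $l_*=\ell$, and $\varrho=\ell^{1/500}$ lies in $[q^{-1},q^{-0.9}]$. We must find many useful helpers with $|s_l(x^S)-s_*|<\ell$, for every $S$ with $|S|\le K_*$.

Write
\[
n\,s_l(x^S)=\la\zeta_l,\,y+Y_l-2y_S\ra,\qquad y=\sum_{j\notin R}\zeta_j,\quad Y_l=\sum_{i\in R\setminus\{l\}}\zeta_i,\quad y_S=\sum_{i\in S}\zeta_i .
\]
Put $v_1=-2k^{-1/2}\sum_{j\in A}\zeta_j$ and $v_2=-2\sum_{j\in A}e_j\zeta_j$. Then $\la\beta_l,\1\ra=\sqrt k\,\la\zeta_l,v_1\ra/n$ and $\la\beta_l,e\ra=\la\zeta_l,v_2\ra/n$.

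Given the data of $V$, the blocks $y_b$ with $b\ge2$ are independent. The first coordinate of each is a constant plus a sum of at least $\delta n/2$ independent symmetric signs. Apply Chernoff's bound and a net of size $(3n^2)^k$. For some $c_3>0$, except with probability $e^{-cn}$, we obtain:
\begin{equation}\label{eq:spread}
\#\{b\ge2:\|y_b-v_b\|\ge c_3\sqrt n\}\ge m/3\quad\mbox{for all }v\in\mathrm{span}\{\zeta_j:j\in A\}\mbox{ with }\|v\|\le n^2 .
\end{equation}
Take $v=0$ and use $\|y\|\le C_0n$. At least $m/4$ blocks $b\ge2$ then satisfy $c_3\sqrt n\le\|y_b\|\le C\sqrt n$. From these choose disjoint groups $\cB_t$ of size $\lceil n\varrho^{2(t-1)}\rceil$, for $t=2,\dots,500$. Let $\cB_1$ hold all other blocks. The groups depend only on the data outside $R$. Write $\la\cdot,\cdot\ra_t$ for the inner product over $\cB_t$.

Apply Hoeffding's inequality first to the entries of $Y_l$ and then to $\zeta_l$. Except with probability $O(n^{-2})$, for all $l\in R$ and all $t$,
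\begin{equation}\label{eq:self}
|\la\zeta_l,Y_l\ra_t|\le\sqrt{|\cB_t||R|}\,\log^2n+1_{\{t=1\}}M|R|\le n\varrho^t/4 .
\end{equation}
This event does not involve $S$ or $e$.

\medskip
\noindent\underline{\textbf{\emph{(ii) Exposure:}}} Fix $S$ and $e$. Let $\cF_0$ be generated by the data of $S$ and of all neurons outside $R$. Let $\cF_t$ also contain the groups $\cB_1,\dots,\cB_t$ of all $\zeta_l$ with $l\in R$. The partial stability
\[
X_{l,t}=\frac1n\sum_{t'\le t}\la\zeta_l,y+Y_l-2y_S\ra_{t'}
\]
is $\cF_t$-measurable, and $X_{l,500}=s_l(x^S)$.

Put $U_0=R\setminus S$. A helper $l\in U_{t-1}$ \emph{passes stage $t$} if
\begin{equation}\label{eq:pass}
|X_{l,t-1}+n^{-1}\la\zeta_l,y\ra_t-s_*|\le\varrho^t/4,\qquad|\la\zeta_l,y_S\ra_t|\le n\varrho^t/8,
\end{equation}
and if, in addition,
\begin{equation}\label{eq:pass2}
\begin{cases}
n^{-1/2}\la\zeta_l,v_1\ra_1\in[\frac54\vartheta,\frac74\vartheta]\ \mbox{ and }\ n^{-1/2}\la\zeta_l,v_2\ra_1\in[3,4],&t=1,\\[2pt]
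n^{-1/2}|\la\zeta_l,v_i\ra_t|\le\vartheta/2000\ \mbox{ for }i=1,2,&t\ge2 .
\end{cases}
\end{equation}
Let $U_t$ consist of those that pass and satisfy $|X_{l,t}-s_*|<\varrho^t$. On the event (\ref{eq:self}), passing implies this last inequality. Given $\cF_{t-1}$, the passing events are \emph{independent} across $l$.

Every $l\in U_{500}$ has $|s_l(x^S)-s_*|<\ell$, $\la\beta_l,\1\ra\in[w,2w]$ and $\la\beta_l,e\ra\ge2n^{-1/2}$.

\medskip
\noindent\underline{\textbf{\emph{(iii) Passing probabilities:}}} By (G3), the restriction of $y_S$ to $\cB_t$ has norm at most
\[
\sqrt{|S|(|S|+|\cB_t|)}\,\log n\le n\varrho^t/q .
\]
Block $1$ contributes at most $M|S|$ to $\la\zeta_l,y_S\ra$. Also by (G3), the restriction of $v_i$ to any $O(nq^{-1.8})$ blocks has norm at most $\sqrt n\,q^{-0.8}$. By Hoeffding's inequality, the second condition in (\ref{eq:pass}) and the case $t\ge2$ of (\ref{eq:pass2}) fail with probability at most $e^{-q}$.

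Let $t\ge2$. The variable $n^{-1}\varrho^{1-t}\la\zeta_l,y\ra_t$ has variance of order one, and its summands are $O(|\cB_t|^{-1/2})=O(q^{-5})$. The first condition in (\ref{eq:pass}) asks it to fall in an interval of length $\varrho/2$ whose center lies in $[-1,1]$. By (T2), the passing probability is at least $c\varrho$.

Let $t=1$. Remove from $\cB_1$ block $1$ and the $O(\sqrt n)$ blocks with $\|y_b\|>n^{3/4}$. Call the remainder $\cB'$. With probability at least $1/2$, the removed blocks contribute at most $C$ to $\la\zeta_l,y\ra/n$, by Chebyshev's inequality, and at most $\vartheta/8$ to each $\la\zeta_l,v_i\ra/\sqrt n$. Condition on such an outcome.

The contribution of $\cB'$ to these three quantities is a sum of independent centered vectors of norm $O(n^{-1/4})$. Its covariance is the Gram matrix of $y/n$, $v_1/\sqrt n$ and $v_2/\sqrt n$ for $\la\cdot,\cdot\ra_\Sigma$ restricted to $\cB'$. The entries are bounded.

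Only $O(nq^{-1.8})$ blocks lie outside $\cB'$. So by (G2) and the bound on the $v_i$ above, the $2\times2$ corner belonging to $v_1,v_2$ is $4\alpha(\tr\Sigma^2)I+o(1)$. The projection of $y$ onto the span of $v_1,v_2$ has norm $O(n)$. By (\ref{eq:spread}) and the positive definiteness of $\Sigma$, the distance of $y/n$ from this span is at least $c$.

The covariance therefore has eigenvalues in $[c,C]$. It suffices to hit a box of volume $c\varrho\vartheta$ in a bounded region. By (T2), the passing probability is at least $c\varrho\vartheta$.

\medskip
\noindent\underline{\textbf{\emph{(iv) Counting:}}} Apply Chernoff's bound at each of the $500$ stages. On the event (\ref{eq:self}), except with probability $500\exp(-n\ell/q^4)\le500e^{-qK_*}$, we get
\[
|U_{500}|\ge c\,\vartheta\varrho^{500}|R|\ge n\ell/q^4\ge\sqrt n .
\]
There are at most $n^{K_*+1}$ sets $S$, and a $1/n$-net of unit vectors $e\perp\1$ has at most $(3n)^k$ points. A union bound covers all of them. Passing from the net to an arbitrary $e$ changes $\la\beta_l,e\ra$ by less than $n^{-1/2}$.
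\end{proof}

\section{Proof of Proposition \ref{prop:route}}\label{app:route}

We keep blocks $1$ and $2$ of $\Xi$ and first replace the other blocks $G$ by a Gaussian matrix $\tilde G$. Diagonalizing $\Sigma$ in each block, we may write $\tilde G=\sqrt n\,O\,\mathrm{diag}(\sqrt\sigma)A$. Here $O$ is block orthogonal and $A$ has independent $N(0,1/n)$ entries. Each row has a type $a\le M$ and a weight $\sigma_a$, and there are $m-2$ rows of each type. Neuron $j$ carries the side information $\gamma_j=(g^{(1)}_j,g^{(2)}_j)$.

The route comes from a message passing iteration whose parameters change slowly. Admissibility is the condition under which such an iteration contracts, as in \cite{Bol14}.

\medskip
\noindent\underline{\textbf{\emph{(i) State evolution:}}} Let $F_t(z,\gamma)$ be Lipschitz in $z$, and let $\omega_t\in\mR^M$ act on rows according to their type. Starting from $u^0=\1$ and $h^0=Au^0$, define
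\begin{align*}
v^t&=\omega_t\circ h^{t-1},&p^t&=A^Tv^t-\Big(\alpha\sum_a\omega_{t,a}\Big)u^{t-1},\\
u^t&=F_t(p^t,\gamma),&h^t&=Au^t-\mE[\partial_zF_t(Z_t,\gamma)]\,v^t .
\end{align*}
We use the state evolution theorem \cite{BM11,BMN20}. For a fixed number of steps, the empirical laws of $(p^1_j,\dots,p^t_j,\gamma_j)_j$ and of the rows of $(h^0,\dots,h^t)$ with their types converge in probability in the Wasserstein-$2$ metric. The limits are centered Gaussian vectors $(Z_t)$ and $(H_t)$, independent of $\gamma$ and of the type. With $U_0=1$ and $U_t=F_t(Z_t,\gamma)$, their covariances are
\[
\mE H_sH_t=\mE U_sU_t,\qquad\mE Z_sZ_t=\alpha\sum_a\omega_{s,a}\omega_{t,a}\,\mE H_{s-1}H_{t-1}.
\]
We impose $\mE F_t(Z,\gamma)^2=1$ and $\alpha\|\omega_t\|^2=1$. Then all $Z_t$ and $H_t$ are standard.

Let $\|\cdot\|_2$ denote the $L^2$ norm. Expand in Hermite polynomials and use $1-c^j\le j(1-c)$ for a correlation $c\in[-1,1]$. This gives $\|F(Z_t,\gamma)-F(Z_{t-1},\gamma)\|_2\le\|\partial_zF\|_2\|Z_t-Z_{t-1}\|_2$. Therefore
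\begin{align}
\|U_t-U_{t-1}\|_2&\le\|\partial_zF_t\|_2\,\|Z_t-Z_{t-1}\|_2+\|F_t-F_{t-1}\|_2,\label{eq:con1}\\
\|Z_{t+1}-Z_t\|_2&\le\|U_t-U_{t-1}\|_2+\sqrt\alpha\,\|\omega_{t+1}-\omega_t\|.\label{eq:con2}
\end{align}

\medskip
\noindent\underline{\textbf{\emph{(ii) A continuous path of parameters:}}} Fix a small $\epsilon'>0$. By the Gaussian Poincar\'e inequality, $Q(F)=\mE F'(Z)^2-\mathrm{Var}F(Z)$ is a nonnegative quadratic form. Admissibility says that $\sqrt{Q(F)}<\mE F(Z)$, so the admissible functions form a convex cone.

A function that is nearly optimal in (\ref{eq:kappa}) remains so for nearby $\nu$. A partition of unity followed by normalization thus gives admissible functions $F^\nu$ of norm one, continuous in $L^2$ for $\nu\in[0,\nu_0]$, with
\[
\mE[\sign(Z+\nu)F^\nu(Z)]\ge\kappa(\nu)-\epsilon'.
\]
For $\theta\in[-\nu_0,\nu_0]$ put $\nu=|\theta|$. Let $i=1$ if $\theta<0$ and $i=2$ if $\theta>0$. We use
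\[
F(z,\gamma)=\gamma_iF^\nu(\gamma_iz),\qquad o(z,\gamma)=\sign(z+\nu\gamma_i).
\]
At $\theta=0$ we keep $o=\sign z$ and join the two branches through the functions
\[
F^0_{odd}(z)+(\gamma_1\cos\varphi+\gamma_2\sin\varphi)F^0_{even}(z),\qquad0\le\varphi\le\pi/2 .
\]
This rotation preserves $\|F\|_2$, $\|\partial_zF\|_2$ and $\mE[oF]$.

Finally, take $\omega_a=\kappa\sigma_a/(f(\lambda-\sigma_a))$, where $\lambda$ is the minimizer in $\Lambda_{\kappa^2\alpha}(f)$. This is continuous in $\nu$. Stationarity in $\lambda$ gives
\begin{equation}\label{eq:omega}
\alpha\|\omega\|^2=1,\qquad\alpha\sum_a\sigma_a(2\kappa f\omega_a+f^2\omega_a^2)=\Lambda_{\kappa^2\alpha}(f).
\end{equation}

Choose finitely many points along this path, including its ends and a point with $\theta=0$. Take them so close that consecutive values of $F$, $o$ and $\sqrt\alpha\,\omega$ differ by at most $\epsilon'$. At each point $\|\partial_zF\|_2<1$. Run the iteration with the parameters of each point until $\|Z_{t+1}-Z_t\|_2\le\epsilon'$, and then move to the next point. By (\ref{eq:con1}) and (\ref{eq:con2}), this takes a number of steps independent of $n$.

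After an initial stretch at the first point, which we discard, both $\|Z_t-Z_{t-1}\|_2$ and $\|U_t-U_{t-1}\|_2$ stay $O(\epsilon')$.

\medskip
\noindent\underline{\textbf{\emph{(iii) Depth along the route:}}} Put $z^t=o_t(p^t,\gamma)$, and relabel the retained times as $1,\dots,T$. Properties (a) and (b) follow from state evolution when $\epsilon'$ is small.

Given $\gamma$, the configuration $z^t$ is independent of the signs $\eta$ in blocks $1$ and $2$. By the law of large numbers, these two blocks contribute at least $Mr^2\mu(|\theta_t|)^2-o(1)$ to $\|\Xi z^t\|^2/n^2$.

For the other blocks, run the iteration up to time $t$ with a Lipschitz approximation of $o_t$ in place of the last function $F_t$. The approximation error is controlled by $\|A\|\le C$. Since $\mE[Z_t\,o_t(Z_t,\gamma)]=f$, the rows of $Az^t$ of type $a$ have the limit law of $H+f\omega_{t,a}H_{t-1}$. Here $(H,H_{t-1})$ is a pair of standard normals with
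\[
\mE HH_{t-1}=\mE[o_t(Z_t,\gamma)U_{t-1}]\ge\kappa(|\theta_t|)-O(\epsilon').
\]
By (\ref{eq:omega}) and $\tr\Sigma=M$, w.h.p.
\begin{equation}\label{eq:gauss}
\frac{\|\tilde Gz^t\|^2}{n^2}\ge\alpha M+\Lambda_{\kappa^2\alpha}(f)-O(\epsilon'),
\end{equation}
with $\kappa$ and $f$ evaluated at $|\theta_t|$.

\medskip
\noindent\underline{\textbf{\emph{(iv) Return to binary patterns:}}} Let $y^t=\tilde Gz^t/\|\tilde Gz^t\|$. The entries of $Az^t$ converge in the Wasserstein-$2$ metric, and $O$ has blocks of fixed size. So the entries of $y^t$ larger than $n^{-3/8}$ in absolute value carry only $o(1)$ of its norm. We set them to zero.

Condition on the first two archetypes and their examples. Let $\cT$ consist of all sequences $(z^t,y^t,c^t)_{t\le T}$ in which:
\begin{itemize}
\item the $z^t$ satisfy (a), (b), and the lower bound on the contribution of blocks $1$ and $2$ up to an error $\epsilon'$;
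\item the $y^t$ satisfy the norm conditions of Lemma \ref{lem:lind};
\item $-c^t$ is the square root of the right side of (\ref{eq:gauss}).
\end{itemize}
We have shown that $\Phi(\tilde G)\ge-o(1)$ w.h.p. By Lemma \ref{lem:lind}, the same holds for $\Phi(G)$. Since $\|Gz\|\ge y^TGz$ and $E(z)=\|\Xi z\|^2/n^2-mM/n$, property (c) follows when $\epsilon'$ is small. \qed

\end{document}
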